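\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Nh}{\hat{N}}
\newcommand{\sbar}{\bar{\sigma}}
\newcommand{\jh}{\hat{\jmath}}
\newcommand{\nrm}[1]{\|#1\|_\infty}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Optimal Uniform Function Approximation\\ Under Heteroskedastic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovering a function $f$ on $[-1,1]$ from $N$ samples whose noise variance $\sigma(x)^2$ is unknown and varies with $x$ is the task of the HeteroChebtrunc algorithm of Nakatsukasa and Zhang. Its error bound covers one point and one degree $n$ at a time, and multiplies the best approximation error $E_n(f)$ by a factor of order $\sqrt n$. In this paper we introduce SharpChebtrunc, an $O(N)$ algorithm that selects its own degree. For a tolerance $\eta$, we prove that with high probability its uniform error is at most $(1+O(\eta))\,\sbar\sqrt{2n\log n/N}+4\eta^{-3/2}E_n(f)$, plus a lower-order term, for all admissible $n$ at once. Here $\sbar$ is the root-mean-square noise level. The bound is non-asymptotic and needs only four moments of the noise. We also prove that no sequential method can lower the constant $\sqrt2$, even if it is given $\sigma$ and $n$. This determines the exact asymptotic minimax error for analytic functions. For $f(x)=|x|$, the error of HeteroChebtrunc is at least of order $N^{-1/4}$, while that of the new algorithm is $O((\log N/N)^{1/3})$.
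\end{abstract}

\section{Introduction}

When a continuous function on $[-1,1]$ can be evaluated exactly, interpolation at Chebyshev points is fast, stable, and within a logarithmic factor of the best polynomial approximation \cite{ATAP}. Noise raises two further questions: where the samples should be spent, and what degree the data can support.

We study these questions in the model
\[
y=f(x)+\epsilon_x,
\]
where the user chooses $x$ and each query carries independent noise with mean zero and unknown variance $\sigma(x)^2$. From $N$ queries we want a polynomial $\hat p$ with small uniform error $\nrm{f-\hat p}$. We write $E_n(f)$ for the error of the best uniform approximation to $f$ of degree at most $n$.

The NoisyChebtrunc algorithm of Matsuda and Nakatsukasa \cite{MN} truncates a Chebyshev interpolant at a degree chosen by Mallows' $C_p$. Nakatsukasa and Zhang \cite{NZ} extended it to varying noise. Their algorithm, HeteroChebtrunc, spends a fraction $r$ of the budget on estimating the noise levels $\bm\sigma=(\sigma_0,\dots,\sigma_{\Nh})$ at $\Nh+1$ Chebyshev points, and then samples in proportion to the estimated variances. Their main result \cite[Theorem 5]{NZ} states that for subgaussian noise, fixed $s\in(0,1)$, fixed $x$ and sufficiently large $N$, the truncation $p_n$ of degree $n$ satisfies
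\begin{equation}\label{eq:NZ}
|p_n(x)-f(x)|\le \frac{2t\,\|\bm\sigma\|_2\sqrt{n+1}}{\sqrt{N\Nh(1-s)(1-r)}}+\bigl(\sqrt{8(n+1)}+1\bigr)E_n(f)
\end{equation}
with probability at least $1-2e^{-t^2/2}$. The analysis treats $n$ as deterministic, and no lower bound is given.

In this paper we propose SharpChebtrunc. Let $\sbar\le\|\bm\sigma\|_2/\sqrt{\Nh}$ be the root-mean-square noise level (Definition~\ref{def:noise}), and let $\eta$ be a tolerance chosen by the user. Our main result, Theorem~\ref{thm:main}, says that under a finite-sample condition on the budget, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\nrm{f-\hat p}\le \sbar\sqrt{\frac{n+1}{N}}\left((1+C\eta)\sqrt{2\log(n+1)}+C\sqrt{\log\frac1{\eta\delta}}\right)+\frac{4}{\eta^{3/2}}E_n(f)
\end{equation}
for every $n$ with $n+1\le\Nh/2$, where $C$ is an absolute constant. The gains over \eqref{eq:NZ} are as follows.

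\begin{enumerate}
\item The bound holds on the whole interval, for the polynomial that is actually returned, and at the best $n$. The factor in front of $E_n(f)$ does not grow with $n$.
\item The noise term is optimal, including its constant. Under Gaussian noise with a fixed profile $\sigma$, no sequential method can improve on $\sbar\sqrt{2n\log n/N}$ by any fixed factor as $n\to\infty$ (Theorem~\ref{thm:lower}). In particular, the order $\sbar\sqrt{n/N}$ of \eqref{eq:NZ} cannot hold in the uniform norm.
\item The convergence rate itself can improve by a power of $N$, because $C_p$ may stop at too low a degree for the uniform norm (Proposition~\ref{prop:cp}).
\item The noise may be heavy-tailed. Repeated sampling at one point can also be avoided, at a cost that is negligible for Lipschitz $f$ (Theorem~\ref{thm:distinct}). This addresses, for independent noise, a question raised in \cite[Section 7]{NZ}.
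\end{enumerate}

\subsection{Motivation}

We keep the pre-sampling and weighted sampling of \cite{NZ}, and change what is done with the averaged data. Two ideas are involved.

The first is \emph{filtering}, which is classical. We taper the Chebyshev coefficients linearly between degrees $n$ and $(1+\eta)n$, as de la Vall\'ee Poussin did. This makes the Lebesgue constant independent of $n$, and increases the noise by a factor of only $1+O(\eta)$.

The second is \emph{restoring the cancelled noise}. To decide whether a coarse approximant $p_j$ is adequate, it is natural to compare it with a finer one $p_l$. The usual estimate $\nrm{f-p_j}\le\nrm{f-p_l}+\nrm{p_l-p_j}$ pays for the noise twice, and so loses the constant. The difference $p_j-p_l$ shows the bias of $p_j$, but not its noise, which has cancelled. We therefore add a simulated copy $G_j$ of that noise and examine $\nrm{p_j-p_l+G_j}$. Up to the bias of $p_l$ and small fluctuations, this observable quantity bounds the \emph{whole} error of $p_j$. Its random part nevertheless obeys the same bound as the noise in $p_l$ alone.

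Table~\ref{tab:compare} sets the two algorithms side by side.

\begin{table}[H]
\centering
\caption{Guarantees for the two algorithms. Neither needs to know $\sigma(x)$.}\label{tab:compare}
\begin{tabular}{|l|c|c|}
\hline
 & HeteroChebtrunc & SharpChebtrunc\\
\hline
Time complexity & $O(N+\Nh\log\Nh)$ & $O(N)$\\
Error bounded & at a fixed point & uniformly\\
Degree in the analysis & deterministic & chosen from the data\\
Factor on $E_n(f)$ & $\sqrt{8(n+1)}+1$ & $4\eta^{-3/2}$\\
Noise & subgaussian & $q\ge4$ moments\\
Uniform error for $|x|$ & at least $cN^{-1/4}$ & $O((\log N/N)^{1/3})$\\
\hline
\end{tabular}
\end{table}

We now state the noise assumption precisely.

\begin{definition}\label{def:noise}
Let $\Nh\ge2$, $\theta_i=i\pi/\Nh$ and $x_i=\cos\theta_i$ for $0\le i\le\Nh$. Let $w_i=1/\Nh$, except that $w_0=w_{\Nh}=1/(2\Nh)$. Each query at $x_i$ returns $f(x_i)$ plus a fresh independent copy of a centred variable $\epsilon_{x_i}$ with variance $\sigma_i^2$. Put
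\[
\sbar^2=\sum_i w_i\sigma_i^2,\qquad \tau_i^2=\sigma_i^2+\sbar^2,
\]
and assume $\sbar>0$. For $q\ge4$ and $K\ge1$, the noise is \emph{$(q,K)$-regular} if $(\E|\epsilon_{x_i}|^q)^{1/q}\le K\tau_i$ for all $i$.
\end{definition}

Noise that is subgaussian on the scale $\sigma_i$, as in \cite{NZ}, is $(q,C\sqrt q)$-regular for every $q$. The ratios between the $\sigma_i$ are unrestricted, and some $\sigma_i$ may vanish.

\medskip
\noindent\textit{Notation.} Throughout, $f\in C[-1,1]$, $0<\eta\le1/10$ and $0<\delta<1$. The letter $C$ denotes absolute constants that may change from line to line, and $a_+=\max\{a,0\}$. Vectors are in bold. When an operator on data vectors is applied to a function, it acts on the values at the $x_i$. We write $\preceq$ for the positive semidefinite order.

\section{Current Methods for Uniform Approximation Under Noise}

The closest works are \cite{MN,NZ}. Three other lines of research bear on our results.

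\begin{enumerate}
\item \emph{Allocation of samples.} Sampling in proportion to the variance, in order to estimate several means equally well, is studied in \cite{AGS}. Sequential designs for heteroskedastic regression \cite{Efr} and hybrid least squares \cite{AHNX} address the $L^2$ error.

\item \emph{Uniform error.} Exact minimax constants are known for H\"older classes \cite{Kor,Don}. Golubev, Levit and Tsybakov \cite{GLT} found the constant for analytic functions in Gaussian white noise, which is the nearest precedent for Section~\ref{sec:lower}. In these results the noise is homoskedastic, the class is known, and the design does not depend on the data. On Sobolev scales, adapting to unknown smoothness entails a loss of efficiency in the uniform norm \cite{Tsy}. Maran and Restelli \cite{MR} use de la Vall\'ee Poussin kernels to obtain optimal finite-sample rates for known smoothness, in terms of a uniform bound on the noise. For these filters at Chebyshev points without noise, see \cite{OT}.

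\item \emph{Selection by pairwise comparison.} This principle is due to Lepski \cite{Lep}, and our criterion has the form used by Goldenshluger and Lepski \cite{GL}. Simulated noise has been used to calibrate the thresholds of such rules \cite{CCK,SW}, and to estimate quadratic prediction error \cite{Bre}. The oracle bound in \cite{SW} adds a threshold to the error of the oracle. We place the simulated noise inside the comparison, which avoids this addition.
\end{enumerate}

\section{Chebyshev Interpolation and Truncation}

Let $T_k$ be the Chebyshev polynomials. Put $\phi_0=1$, $\phi_k=\sqrt2\,T_k$ for $0<k<\Nh$, and $\phi_{\Nh}=T_{\Nh}$. These satisfy the discrete orthogonality relation
\begin{equation}\label{eq:orth}
\sum_i w_i\phi_k(x_i)\phi_l(x_i)=\mathbf 1\{k=l\},\qquad 0\le k,l\le\Nh .
\end{equation}
The interpolant of data $\bm y$ is thus $\sum_k c_k(\bm y)\phi_k$, where $c_k(\bm y)=\sum_i w_iy_i\phi_k(x_i)$. One FFT computes all the coefficients.

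\subsection{A Limitation of Mallows' $C_p$}

Let $\bar n=\lfloor(\Nh+1)/2\rfloor$, and let $\hat v$ be the mean of $c_k(\bm y)^2$ over $k>\bar n$. Up to scaling and an additive constant, the criterion of \cite[(2.7)]{MN} is
\[
C_p(\ell)=\sum_{k>\ell}c_k(\bm y)^2+2(1-1/\Nh)\,\hat v\,\ell,\qquad 0\le\ell\le\bar n .
\]
Its minimiser discards coefficients that are individually below the noise, although together they may be large at one point.

\begin{proposition}\label{prop:cp}
Let $f(x)=|x|$ and let the noise be standard Gaussian. There is $c>0$ such that HeteroChebtrunc, with its defaults $r=0.1$ and $\Nh=\lfloor\sqrt N\rfloor$, has uniform error at least $cN^{-1/4}$ with probability tending to one.
\end{proposition}

\begin{proof}
Gaussian sample means are independent of the sample variances. Conditionally on the latter, the errors $y_i-f(x_i)$ are therefore independent centred Gaussians with variances $1/N_i$, where $N_i$ is the total number of samples at $x_i$. By the chi-squared tail bound, with probability tending to one all sample variances are $1+o(1)$. Then $N_i=(0.9+o(1))N/\Nh$ uniformly in $i$.

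Put $v=1/(0.9N)$ and $\xi_k=c_k(\bm y)-c_k(f)$. By \eqref{eq:orth}, the covariance matrix of $\bm\xi$ has eigenvalues $w_i/N_i$. Two of these are $(1/2+o(1))v$ and the rest are $(1+o(1))v$. Hence $\E\sum_{k\in I}\xi_k^2=(1+o(1))v|I|$ for index sets with $|I|\to\infty$. By Gaussian concentration, the root mean square of $\xi_k$ over $I$ is within $0.05\sqrt v$ of $\sqrt v$, except with probability exponentially small in $|I|$.

The Chebyshev coefficients of $|x|$ are $O(k^{-2})$, and by aliasing so are the $c_k(f)$. Choose $\ell_0=\lceil CN^{1/4}\rceil$ so that $|c_k(f)|\le0.05\sqrt v$ for $k>\ell_0$. By a union bound, with probability tending to one the mean of $c_k(\bm y)^2$ lies in $[0.81v,1.21v]$ on $(\bar n,\Nh]$ and on every $(\ell_0,\ell]$ with $\ell\ge2\ell_0$. For such $\ell$,
\[
C_p(\ell)-C_p(\ell_0)\ge(\ell-\ell_0)\bigl(1.62(1-1/\Nh)-1.21\bigr)v>0 .
\]
So the selected degree is below $2\ell_0$. The claim follows from Bernstein's theorem that $E_n(|x|)\asymp1/n$ \cite[Chap.~25]{ATAP}.
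\end{proof}

\subsection{Filtered Truncation}

Define degrees by $n_0=0$ and $n_{j+1}=\lfloor(1+\eta)n_j\rfloor+1$. Put $D_j=n_{j+1}$, and let $J$ be the largest index with $D_J\le\Nh$. For $0\le j\le J$ set
\[
V_j\bm y=\sum_{k<D_j}\lambda_{jk}c_k(\bm y)\phi_k,\qquad \lambda_{jk}=\min\left\{1,\frac{(D_j-k)_+}{D_j-n_j}\right\}.
\]
Note that $0\le\lambda_{jk}\le\lambda_{lk}\le1$ for $j<l$. Write $\Lambda=\sqrt{1+2/\eta}\le1.45\,\eta^{-1/2}$. The next two lemmas are standard in substance (for the second, see \cite{EZ}). We prove them in the form we need, using Bernstein's inequality for trigonometric polynomials in $L^1$ and $L^\infty$ \cite[Chap.~4]{DL}.

\begin{lemma}\label{lem:filter}
For $0\le j\le l\le J$,
\begin{gather}
\nrm{f-V_jf}\le(1+\Lambda)E_{n_j}(f),\qquad \nrm{V_jf-V_lf}\le2\Lambda E_{n_j}(f),\label{eq:bias}\\
\nrm{V_j\bm y}\le6\Lambda D_j\max_i\Bigl|\sum_{i'\le i}w_{i'}y_{i'}\Bigr|.\label{eq:abel}
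\end{gather}
\end{lemma}

\begin{proof}
Let $a=n_j$ and $b=D_j$. Subtracting two Fej\'er kernels gives
\[
H(u):=1+2\sum_{k\ge1}\lambda_{jk}\cos ku=\frac{\sin((b+a)u/2)\,\sin((b-a)u/2)}{(b-a)\sin^2(u/2)} .
\]
We have $V_j\bm y(\cos\theta)=\sum_iw_iy_iH_\theta(\theta_i)$, where $H_\theta(u)=\frac12[H(\theta-u)+H(\theta+u)]$. The sum $\sum_iw_i|H_\theta(\theta_i)|$ is at most the average of $|H|$ over the $2\Nh$ points $\theta+i\pi/\Nh$ of the circle. For an integer $1\le d\le2\Nh$, the function $\sin^2(du/2)/\sin^2(u/2)$ has degree $d-1$ and constant term $d$, so its average over these points is $d$. By Cauchy--Schwarz, the average of $|H|$ is at most $\sqrt{(b+a)/(b-a)}$. This is at most $\Lambda$ because $b-a>\eta a$.

Thus $\nrm{V_j\bm y}\le\Lambda\nrm{\bm y}$. Since $V_j$ and $V_l$ reproduce polynomials of degree at most $n_j$, \eqref{eq:bias} follows.

Averaging over $\theta$ gives $\int_0^{2\pi}|H|\le2\pi\Lambda$, and so $\int_0^{2\pi}|H'|\le2\pi b\Lambda$. Hence $H_\theta$ has total variation at most $\pi b\Lambda$ on $[0,\pi]$. Also $|H_\theta|\le2b$. Summation by parts gives \eqref{eq:abel}.
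\end{proof}

\begin{lemma}\label{lem:grid}
Let $p$ have degree at most $D$, let $0<\gamma\le1$, and let $L\ge2D/\sqrt\gamma$ be a positive integer. Then $\nrm p\le(1+\gamma)\max_{0\le i\le L}|p(\cos(i\pi/L))|$.
\end{lemma}

\begin{proof}
At a point where $|p(\cos\theta)|$ is largest, the derivative in $\theta$ vanishes. The second derivative is everywhere at most $D^2\nrm p$ in modulus, and there is a grid point within distance $\pi/(2L)$. At that grid point, $|p|\ge(1-\pi^2\gamma/32)\nrm p\ge\nrm p/(1+\gamma)$.
\end{proof}

\section{Known Noise Level and Degree Selection}\label{sec:select}

In this section the data are Gaussian up to a small perturbation, and we are given an upper bound $v>0$ for the noise variance in the coefficients. Section~\ref{sec:unknown} reduces the general problem to this case.

\subsection{Gaussian Polynomials}

For a random polynomial $W$, let $\Cov W$ be the covariance matrix of its coefficients in the basis $(\phi_k)$.

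\begin{lemma}\label{lem:gauss}
Let $Z$ and $W$ be centred Gaussian polynomials of degree less than $D\le\Nh$, with $\Cov Z\preceq\Cov W\preceq vI$. Let $h\in C[-1,1]$ be deterministic. Then
\begin{enumerate}
\item[(a)] $\E\nrm{h+Z}\le\E\nrm{h+W}$;
\item[(b)] $\E\nrm W\le\sqrt{vD}\,(\sqrt{2\log D}+6)$;
\item[(c)] for $t>0$ and either sign, $\Pb\bigl[\pm(\nrm{h+W}-\E\nrm{h+W})>2\sqrt{vDt}\,\bigr]\le e^{-t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In distribution, $W$ is $Z$ plus an independent centred Gaussian polynomial, so (a) is Jensen's inequality. Since $\sum_{k<D}\phi_k^2\le2D$, the norm $\nrm{h+W}$ is a $\sqrt{2vD}$-Lipschitz function of a standard Gaussian vector. So (c) is the Gaussian concentration inequality \cite[Theorem 5.6]{BLM}.

For (b), by (a) and scaling we may take $v=1$ and $\Cov W=I$. Then
\[
\Var W(\cos\theta)=D(1+\zeta(\theta)),\qquad \zeta(\theta)=\frac1D\sum_{k=1}^{D-1}\cos2k\theta .
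\]
The variance nearly doubles at the endpoints, and we must check that this does not affect the leading constant. Let $\mu=\sqrt{2\log(eD)}\ge\sqrt2$ and $L=\lceil2\mu D\rceil\le3\mu D$. On the $2L$ points $i\pi/L$ of the circle, $\zeta$ has mean $0$ and mean square at most $1/(2D)$. For $|\zeta|\le1$ and $x\ge0$ we have $e^{\zeta x}\le1+\zeta x+\zeta^2e^x$. Hence $e^{\zeta\mu^2/2}$ has mean at most $1+e/2$ on these points.

Let $W^*$ be the maximum of $|W(\cos\theta)|/\sqrt D$ over the same points. Then
\[
\E e^{\mu W^*}\le4L(1+e/2)e^{\mu^2/2}\le11\mu\,e^{\mu^2},
\]
so $\E W^*\le\mu+\mu^{-1}\log(11\mu)\le\mu+2$. Lemma~\ref{lem:grid} with $\gamma=\mu^{-2}$ gives
\[
\E\nrm W/\sqrt D\le(1+\mu^{-2})(\mu+2)\le\mu+4\le\sqrt{2\log D}+6.\qedhere
\]
\end{proof}

\subsection{Restoring the Cancelled Noise}

For $0\le j\le J$, define a noise scale $s_j$, a fluctuation allowance $u_j$ and a threshold $\psi_j$ by
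\[
s_j=\sqrt{vD_j},\qquad u_j=2s_j\sqrt{\log\frac{15(j+1)^3}{\delta}},\qquad \psi_j=s_j\bigl(\sqrt{2\log D_j}+8\bigr)+u_j .
\]

\begin{algorithm}[H]
\caption{Degree selection for a given noise level.}\label{alg:select}
\textbf{Input:} Data $\bm y$ at the points $x_i$; parameters $v,\eta,\delta$.

\textbf{Output:} A polynomial $\hat p$ of degree less than $\Nh$.
\begin{enumerate}
\item Form the candidates $p_j=V_j\bm y$ for $0\le j\le J$.
\item Simulate independent $g_0,\dots,g_{\Nh-1}\sim\mathcal N(0,v)$, and set $G_j=\sum_{k<D_j}\lambda_{jk}g_k\phi_k$.
\item For $j<l$, let $U_{jl}$ be the maximum of $|p_j-p_l+G_j|$ over the points $\cos(i\pi/L)$, $0\le i\le L$, where $L=\lceil2D_l/\sqrt\eta\rceil$.
\item Set $B_j=\max_{l>j}(U_{jl}-\psi_l)_+$ for $j<J$, and $B_J=0$.
\item Return $\hat p=p_{\jh}$, where $\jh$ minimises $\psi_j+B_j/\eta$.
\end{enumerate}
\end{algorithm}

Each $U_{jl}$ takes one FFT. Since $J=O(\eta^{-1}\log\Nh)$ and $\sum_lD_l=O(\Nh/\eta)$, the total cost is $O(\eta^{-3}\Nh\log^2\Nh)$.

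\begin{theorem}\label{thm:select}
Let $y_i=f(x_i)+z_i+e_i$, where the $z_i$ are independent centred Gaussians with $w_i\Var z_i\le v$, and $\bm e$ is any random vector. There is an event of probability at least $1-\delta/3$ on which the following holds. If $\nrm{V_j\bm e}\le s_j$ for all $j$, then for every $n$ with $n+1\le\Nh/2$ the output of Algorithm~\ref{alg:select} satisfies
\[
\nrm{f-\hat p}\le\sqrt{v(n+1)}\left((1+C\eta)\sqrt{2\log(n+1)}+C\sqrt{\log\frac1{\eta\delta}}\right)+\frac4{\eta^{3/2}}E_n(f).
\]
\end{theorem}

\begin{proof}
Put $Z_j=V_j\bm z$. For $j<l$ put $h_{jl}=V_jf-V_lf$ and $W_{jl}=Z_j-Z_l+G_j$. By \eqref{eq:orth}, the vector $(c_k(\bm z))_k$ has covariance at most $vI$. Since $G_j$ is independent of $\bm z$,
\begin{equation}\label{eq:sandwich}
\Cov Z_j\preceq\Cov G_j\preceq\Cov W_{jl}\preceq v\operatorname{diag}\bigl((\lambda_{lk}-\lambda_{jk})^2+\lambda_{jk}^2\bigr)\preceq vI .
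\end{equation}
Consider the event that, for all $l$ and all $j<l$,
\begin{equation}\label{eq:good}
\nrm{Z_l}\le\psi_l-2s_l,\quad \nrm{W_{jl}}\le\psi_l-2s_l,\quad \nrm{h_{jl}+Z_j}\le\nrm{h_{jl}+W_{jl}}+2u_l .
\end{equation}
Apply Lemma~\ref{lem:gauss} with $D=D_l$. By (b) and (c), each of the first two inequalities fails with probability at most $\delta/(15(l+1)^3)$. For the third, (a) compares the two means and (c) is applied to each norm, so the failure probability is at most twice this. The total is at most $\sum_{l\ge0}(1+3l)\delta/(15(l+1)^3)\le\delta/3$. From now on assume \eqref{eq:good} and the bounds on $V_j\bm e$.

We first bound $U_{jl}$ in both directions. The polynomial $p_j-p_l+G_j$ is within $2s_l$ of $h_{jl}+W_{jl}$. Thus $U_{jl}\le\nrm{h_{jl}}+\psi_l$, and \eqref{eq:bias} gives
\begin{equation}\label{eq:B}
B_j\le2\Lambda E_{n_j}(f).
\end{equation}
On the other hand, $p_j-f=(V_lf-f)+(h_{jl}+Z_j)+V_j\bm e$. The third inequality in \eqref{eq:good} and Lemma~\ref{lem:grid} therefore give
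\begin{equation}\label{eq:certify}
\nrm{f-p_j}\le(1+\Lambda)E_{n_l}(f)+(1+\eta)U_{jl}+2u_l+3s_l\qquad(j<l).
\end{equation}

Now fix $n$, write $E=E_n(f)$, and let $l$ be the least index with $n_l\ge n$. Then $n_l\le(1+\eta)n$ and $D_l\le(1+\eta)^2(n+1)\le\Nh$, so $l\le J$. By \eqref{eq:B} and the choice of $\jh$,
\begin{equation}\label{eq:min}
\psi_{\jh}+B_{\jh}/\eta\le\psi_l+2\Lambda E/\eta .
\end{equation}
If $\jh\ge l$, then \eqref{eq:bias}, \eqref{eq:good} and \eqref{eq:min} give
\[
\nrm{f-\hat p}\le(1+\Lambda)E+\psi_{\jh}\le\psi_l+(1+\Lambda+2\Lambda/\eta)E .
\]
If $\jh<l$, then \eqref{eq:min} gives $U_{\jh l}\le\psi_l+B_{\jh}\le(1+\eta)\psi_l+2\Lambda E$, and we insert this in \eqref{eq:certify}. Since $1+\eta\le1/\eta$ and $1+\Lambda+2\Lambda/\eta\le4\eta^{-3/2}$, in both cases
\begin{equation}\label{eq:explicit}
\nrm{f-\hat p}\le(1+\eta)^2\psi_l+2u_l+3s_l+4\eta^{-3/2}E .
\end{equation}

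It remains to express this in terms of $n$. We have $s_l\le(1+\eta)\sqrt{v(n+1)}$ and $\sqrt{2\log D_l}\le\sqrt{2\log(n+1)}+1$. From $D_l\ge(1+\eta)^l$ we get $l+1\le C\eta^{-1}(1+\log(n+1))$. The inequality $\log x\le\eta^2x+2\log(1/\eta)$ then yields $\log(l+1)\le\eta^2\log(n+1)+C\log(1/\eta)$. Hence
\[
u_l\le Cs_l\Bigl(\eta\sqrt{\log(n+1)}+\sqrt{\log(1/(\eta\delta))}\Bigr).
\]
Substituting these bounds in \eqref{eq:explicit} completes the proof.
\end{proof}

\section{Unknown Noise Level and SharpChebtrunc}\label{sec:unknown}

We return to Definition~\ref{def:noise}. We need to find $v$ from the data, and to show that the averaged noise is close to Gaussian. Both can be done under the budget condition
\begin{equation}\label{eq:budget}
N\ge C_q\,K^4\eta^{-3}\,(N/\delta^2)^{2/q}\,\Nh ,
\end{equation}
where $C_q$ is a sufficiently large constant depending only on $q$. This condition involves neither $f$ nor the sizes of the $\sigma_i$.

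\subsection{Pre-sampling and Allocation}

The allocation follows \cite{NZ}, with a floor at the quiet points. Pre-samples are not reused, so the averaged observations are independent given the allocation.

\begin{algorithm}[H]
\caption{SharpChebtrunc for uniform approximation under unknown noise.}\label{alg:main}
\textbf{Input:} A noisy sampler for $f$; the budget $N$; parameters $\Nh,\eta,\delta$.

\textbf{Output:} A polynomial $\hat p$ of degree less than $\Nh$.
\begin{enumerate}
\item Let $m=\lfloor\eta N/(2\Nh+2)\rfloor$. At each $x_i$ take $m$ pairs of samples $(y,y')$, and let $S_i^2$ be the average of $(y-y')^2/2$ over the pairs.
\item Set $\bar S^2=\sum_iw_iS_i^2$ and $v=\bar S^2/((1-4\eta)N)$.
\item At each $x_i$ take $N_i=\lceil(1-3\eta)Nw_i(S_i^2/\bar S^2+\eta)\rceil$ new samples, reading $0/0$ as $1$. Let $y_i$ be their average.
\item Apply Algorithm~\ref{alg:select} to $\bm y$ with this $v$.
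\end{enumerate}
\end{algorithm}

Under \eqref{eq:budget} we have $\Nh+1\le\eta N$. The number of samples is then at most $\eta N+(1-3\eta)(1+\eta)N+\eta N\le N$. Also $\eta^{-3}\Nh\log^2\Nh=O(N)$ for fixed $q$, so the running time is $O(N)$.

\subsection{Accuracy of the Variance Estimates}

Sample variances of heavy-tailed data have poor upper tails. However, we need only lower bounds for the individual $S_i^2$, and one upper bound for their average.

\begin{lemma}\label{lem:pilot}
If the noise is $(q,K)$-regular and \eqref{eq:budget} holds, then with probability at least $1-\delta/3$,
\begin{equation}\label{eq:pilot}
0<v\le(1+9\eta)\frac{\sbar^2}N\qquad\text{and}\qquad N_i\ge\frac{w_i}{v}\Bigl(\sigma_i^2+\frac\eta2\sbar^2\Bigr)\quad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:budget}, $m\ge\eta N/(8\Nh)\ge(C_q/8)K^4\eta^{-2}(N/\delta^2)^{2/q}$. At $x_i$, the variable $Y=(y-y')^2/2$ is nonnegative, has mean $\sigma_i^2$, and has $L^{q/2}$ norm at most $2K^2\tau_i^2$. In particular $\E Y^2\le4K^4\tau_i^4$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E e^{-t(Y-\E Y)}\le e^{t^2\E Y^2/2}$ for $t\ge0$. By Chernoff's bound,
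\[
\Pb\bigl[S_i^2<\sigma_i^2-\eta\tau_i^2/4\text{ for some }i\bigr]\le(\Nh+1)\exp\Bigl(-\frac{m\eta^2}{128K^4}\Bigr)\le\frac\delta6
\]
when $C_q$ is large enough.

By the Marcinkiewicz--Zygmund inequality, $S_i^2-\sigma_i^2$ has $L^{q/2}$ norm at most $c_qK^2\tau_i^2/\sqrt m$, where $c_q$ depends only on $q$. Since $\sum_iw_i\tau_i^2=2\sbar^2$, the inequalities of Minkowski and Markov give
\[
\Pb\bigl[\bar S^2>(1+\eta)\sbar^2\bigr]\le\Bigl(\frac{2c_qK^2}{\eta\sqrt m}\Bigr)^{q/2}\le\frac\delta6 ,
\]
again for large $C_q$. Outside these two events, $(1-\eta/2)\sbar^2\le\bar S^2\le(1+\eta)\sbar^2$, and
\[
S_i^2+\eta\bar S^2\ge(1-\eta/4)(\sigma_i^2+\eta\sbar^2/2).
\]
Now \eqref{eq:pilot} follows from $(1+\eta)/(1-4\eta)\le1+9\eta$ and $(1-3\eta)(1-\eta/4)\ge1-4\eta$.
\end{proof}

\subsection{The Uniform Error Bound}

To pass to Gaussian noise we use the following published result.

\begin{lemma}[Sakhanenko \cite{Sak}; see {\cite[Theorem 1]{GZ}}]\label{lem:sak}
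For each $q>2$ there is a constant $A_q$ with the following property. Any independent centred variables $X_1,\dots,X_M$ with finite $q$th moments can be realised on one probability space together with independent centred Gaussians $Y_1,\dots,Y_M$, with $\Var Y_t=\Var X_t$, so that
\[
\E\max_{k\le M}\Bigl|\sum_{t\le k}(X_t-Y_t)\Bigr|^q\le A_q^q\sum_{t\le M}\E|X_t|^q .
\]
\end{lemma}

\begin{theorem}[Uniform error of SharpChebtrunc]\label{thm:main}
Let $f\in C[-1,1]$, let the noise be $(q,K)$-regular, and assume \eqref{eq:budget}. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\nrm{f-\hat p}\le\min_{n+1\le\Nh/2}\left\{\sbar\sqrt{\frac{n+1}{N}}\left((1+C\eta)\sqrt{2\log(n+1)}+C\sqrt{\log\frac1{\eta\delta}}\right)+\frac{4E_n(f)}{\eta^{3/2}}\right\}.
\]
\end{theorem}

\begin{proof}
Condition on a pre-sample for which \eqref{eq:pilot} holds, so that $v$ and the $N_i$ are fixed. Multiply the noise of each new sample at $x_i$ by $w_i/N_i$, and list the resulting variables $X_t$ in increasing order of $i$. They are independent, and there are at most $N$ of them. By \eqref{eq:pilot}, $N_i\ge w_i\eta\tau_i^2/(2v)$ and $v\le2\sbar^2/N$. So each $X_t$ has $L^q$ norm at most
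\[
\frac{w_iK\tau_i}{N_i}\le\frac{2Kv}{\eta\sbar}\le\frac{3K}\eta\sqrt{\frac vN}.
\]

Apply Lemma~\ref{lem:sak}, and draw the simulated $g_k$ independently. This leaves the distribution of the output unchanged. Let $w_iz_i$ be the sum of the $Y_t$ belonging to $x_i$, and put $e_i=y_i-f(x_i)-z_i$. The $z_i$ are independent centred Gaussians with $w_i\Var z_i=w_i\sigma_i^2/N_i\le v$. By Markov's inequality, with probability at least $1-\delta/3$,
\[
\max_i\Bigl|\sum_{i'\le i}w_{i'}e_{i'}\Bigr|\le A_q\Bigl(\frac{3N}\delta\Bigr)^{1/q}\frac{3K}\eta\sqrt{\frac vN}.
\]
In that case \eqref{eq:abel}, the bound $D_j\le\Nh$ and \eqref{eq:budget} give, for every $j$,
\[
\nrm{V_j\bm e}\le27A_qK\eta^{-3/2}\Bigl(\frac{3N}\delta\Bigr)^{1/q}\sqrt{\frac{\Nh}N}\;s_j\le s_j .
\]
Theorem~\ref{thm:select} now applies, and $v\le(1+9\eta)\sbar^2/N$ turns its conclusion into the stated bound. The three exceptional events have total probability at most $\delta$.
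\end{proof}

\begin{remark}[Choice of $\Nh$]
The bound depends on $\Nh$ only through $\sbar$ and the range of $n$, so $\Nh$ need not be tuned to $f$. For large $N$, condition \eqref{eq:budget} allows $\Nh=\lfloor N^b\rfloor$ with any $b<1-2/q$. For subgaussian noise, any $b<1$ is allowed. In the setting of Proposition~\ref{prop:cp}, keeping $\Nh=\lfloor\sqrt N\rfloor$ and taking $n\asymp(N/\log N)^{1/3}$ gives the error $O((\log N/N)^{1/3})$.
\end{remark}

\begin{remark}[Pointwise error]
The proof also gives a counterpart of \eqref{eq:NZ}. Fix $x$ and $n$, and let $p_l$ be the first candidate with $n_l\ge n$. Since $\Var Z_l(x)\le2s_l^2$, with probability at least $1-\delta-2e^{-t^2/2}$,
\[
|p_l(x)-f(x)|\le(1+C\eta)(\sqrt2\,t+1)\,\sbar\sqrt{(n+1)/N}+2\eta^{-1/2}E_n(f).
\]
\end{remark}

\section{Optimality of the Error Bound}\label{sec:lower}

In this section the noise is Gaussian, and $\sigma\ge0$ is a fixed Riemann integrable Borel function. Put
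\begin{equation}\label{eq:star}
\sigma_*^2=\frac1\pi\int_0^\pi\sigma(\cos\theta)^2\,d\theta,\qquad \Psi_n=\sigma_*\sqrt{\frac{2n\log n}N},
\end{equation}
and assume $\sigma_*>0$. Note that $\sbar\to\sigma_*$ as $\Nh\to\infty$. A \emph{sequential method} chooses each of $N$ points in $[-1,1]$ from the earlier observations and a random seed, and then returns a continuous function $\hat f$. It may depend on $\sigma$ and $n$.

\subsection{A Lower Bound for Sequential Methods}

Part (a) below allows $\sigma$ to vanish on intervals, and allows any polynomial factor in front of $E_n(f)$. The proof uses the familiar device of a Gaussian prior, together with a bound on the posterior precision that holds for every design.

\begin{theorem}\label{thm:lower}
Fix $R>0$, $0<c<R/\sqrt{1+R^2}$ and $A\ge0$. As $n\to\infty$, the following hold uniformly over $N$ and over all sequential methods.
\begin{enumerate}
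\item[(a)] For some $f\in C[-1,1]$, we have $\Pb\bigl[\nrm{f-\hat f}\le c\Psi_n+n^AE_n(f)\bigr]=o(1)$.
\item[(b)] If $\inf\sigma>0$, then for some polynomial $f$ of degree at most $n$ with $\nrm f\le3R\Psi_n$, we have $\Pb\bigl[\nrm{f-\hat f}\le c\Psi_n\bigr]=o(1)$.
\end{enumerate}
In particular, taking $R$ large permits any $c<1$.
\end{theorem}

\begin{proof}
Let $\kappa=R/\sqrt{1+R^2}$ and fix $c<c_1<c_2<\kappa$. Implied constants may depend on $\sigma$ and on the fixed parameters, but not on $N$ or the method.

\emph{Step 1: a family of functions.} Let $L=n-n^{3/4}$ and $t_j=j\pi/L$. Take a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$. With $\sinc u=(\sin u)/u$, put
\[
h(u)=\sinc(Lu)\,\chi(\sqrt n\,u),\qquad h_j(\theta)=h(\theta-t_j).
\]
Then $h_j(t_k)=\mathbf 1\{j=k\}$, and $\sum_jh_j(\theta)^2\le\sum_{j\in\mathbb Z}\sinc^2(L\theta-j\pi)=1$.

Let $I_j=[t_j-n^{-1/2},t_j+n^{-1/2}]$. Set $a_j=\inf_{\theta\in I_j}\sigma(\cos\theta)^2$ if $I_j\subset(0,\pi)$, and $a_j=0$ otherwise. The step function $\theta\mapsto a_{\lfloor L\theta/\pi\rfloor}$ tends to $\sigma(\cos\theta)^2$ at each interior point of continuity, hence almost everywhere. By bounded convergence,
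\[
\Sigma:=\sum_ja_j=(1+o(1))\,n\sigma_*^2 .
\]
From now on we keep only the indices with $a_j>0$, of which there are at most $n$. Define $F_{\bm\beta}(\cos\theta)=\sum_j\beta_jh_j(\theta)$ for $\theta\in[0,\pi]$.

These functions are nearly polynomials of degree $n$. The Fourier transform $\hat h(k)$ is the average of $n^{-1/2}\hat\chi((k-\xi)/\sqrt n)$ over $|\xi|\le L$. For $k\ge n$ we have $k-L\ge k^{3/4}$, and so $(k-\xi)/\sqrt n\ge k^{1/4}$. Since $\hat\chi$ decays faster than any power, $|\hat h(k)|=O(k^{-A-3})$ for $k\ge n$, uniformly in $n$. The $k$th Chebyshev coefficient of $F_{\bm\beta}$ has modulus at most $n\nrm{\bm\beta}|\hat h(k)|$. Summing over $k>n$ gives
\begin{equation}\label{eq:nearpoly}
E_n(F_{\bm\beta})=O(n^{-A-1}\nrm{\bm\beta}).
\end{equation}

\emph{Step 2: the posterior.} Let the $\beta_j$ be independent $\mathcal N(0,\varrho^2)$ with $\varrho^2=R^2\Sigma/N$. Run the method on $F_{\bm\beta}$, and let $\cos\Theta_1,\dots,\cos\Theta_N$ be the points queried, with $\Theta_i\in[0,\pi]$. A query at which $\sigma$ vanishes returns $0$ for every $\bm\beta$, so we omit such queries. Each point is determined by the seed and the past, so the likelihood is the product of the Gaussian densities of the observations. Given the seed and the data, $\bm\beta$ is therefore Gaussian with precision matrix
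\[
Q_{jk}=\frac{\mathbf 1\{j=k\}}{\varrho^2}+\sum_i\frac{h_j(\Theta_i)h_k(\Theta_i)}{\sigma(\cos\Theta_i)^2}.
\]
Since $a_j\le\sigma(\cos\theta)^2$ wherever $h_j(\theta)\ne0$, every design satisfies
\[
\sum_ja_jQ_{jj}\le\Sigma/\varrho^2+N=N/\kappa^2 .
\]
Call $j$ \emph{undersampled} if $Q_{jj}\le N/(c_2^2\Sigma)$. The sum of $a_j$ over the other indices is at most $(c_2/\kappa)^2\Sigma$. As $\sigma$ is bounded, for large $n$ at least $c_3n$ indices are undersampled, where $c_3>0$ is fixed.

Reveal the coordinates of $\bm\beta$ one at a time. Given the seed, the data and the earlier coordinates, $\beta_j$ is Gaussian. Its variance is at least $1/Q_{jj}$, which is its variance when all other coordinates are given. For undersampled $j$,
\[
c_1\Psi_n\sqrt{Q_{jj}}\le(c_1/c_2+o(1))\sqrt{2\log n}.
\]
Fix $\nu$ with $(c_1/c_2)^2<\nu<1$. For large $n$, the Gaussian tail estimate shows that such a $\beta_j$ lies in any prescribed interval of length $2c_1\Psi_n$ with conditional probability at most $1-n^{-\nu}$. Since $F_{\bm\beta}(\cos t_j)=\beta_j$, we obtain, under the joint law of $\bm\beta$ and the data,
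\begin{equation}\label{eq:bayes}
\Pb\bigl[\nrm{F_{\bm\beta}-\hat f}\le c_1\Psi_n\bigr]\le(1-n^{-\nu})^{c_3n}=o(1).
\end{equation}

\emph{Step 3: choosing one function.} Under the prior, each value of $F_{\bm\beta}$ is a centred Gaussian with variance at most $\varrho^2$. So with probability $1-O(1/n)$,
\begin{equation}\label{eq:size}
|F_{\bm\beta}|\le2\varrho\sqrt{\log n}=(\sqrt2+o(1))R\Psi_n
\end{equation}
at all the points $\cos t_j$ and $\cos(i\pi/(2n))$. By \eqref{eq:bayes}, we can fix one $\bm\beta$ that satisfies \eqref{eq:size} and for which $\Pb[\nrm{F_{\bm\beta}-\hat f}\le c_1\Psi_n]=o(1)$. For this $\bm\beta$, \eqref{eq:nearpoly} gives $n^AE_n(F_{\bm\beta})=O(\Psi_n/n)$. Taking $f=F_{\bm\beta}$ proves (a).

For (b), let $f$ be the best approximation to $F_{\bm\beta}$ of degree at most $n$, so that $\nrm{f-F_{\bm\beta}}=O(\Psi_n/n)$. By \eqref{eq:size} and Lemma~\ref{lem:grid} with $\gamma=1$, we have $\nrm f\le3R\Psi_n$ for large $n$. By the chain rule, the Kullback--Leibler divergence between the runs on $f$ and on $F_{\bm\beta}$ is at most
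\[
\frac{N\nrm{f-F_{\bm\beta}}^2}{2\inf\sigma^2}=O\Bigl(\frac{\log n}n\Bigr).
\]
By Pinsker's inequality, probabilities in the two runs differ by $o(1)$. For large $n$, the bound $\nrm{f-\hat f}\le c\Psi_n$ implies $\nrm{F_{\bm\beta}-\hat f}\le c_1\Psi_n$. This proves (b).
\end{proof}

\subsection{Minimax Error on Smoothness Classes}

Let $(\varepsilon_n)$ be positive and nonincreasing. We say that $\mathcal F\subset C[-1,1]$ has \emph{type} $(\varepsilon_n)$ if there is a constant $M$ such that, for all $n$, every $f\in\mathcal F$ satisfies $E_n(f)\le M\varepsilon_n$, and $\mathcal F$ contains every polynomial of degree at most $n$ with norm at most $\varepsilon_n/M$. An example is $\{f:E_n(f)\le\varepsilon_n\text{ for all }n\}$.

Fix $\delta$. The minimax error $\mathcal E_N(\mathcal F)$ is the infimum of those $\Delta$ for which some sequential method has $\Pb[\nrm{f-\hat f}>\Delta]\le\delta$ for all $f\in\mathcal F$.

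\begin{corollary}\label{cor:classes}
Let $\inf\sigma>0$, and let $\mathcal F$ have type $(\varepsilon_n)$, where $\varepsilon_n=O(n^{-\alpha})$ for some $\alpha>0$. Let $n_*$ be the least $n\ge2$ with $\varepsilon_n\le\Psi_n$. Run SharpChebtrunc with fixed $\eta$ and $\Nh=\lfloor N^b\rfloor$, where $1/(1+2\alpha)<b<1$. As $N\to\infty$:
\begin{enumerate}
\item[(a)] $\mathcal E_N(\mathcal F)\asymp\Psi_{n_*}$, and SharpChebtrunc attains this order.
\item[(b)] If $\varepsilon_{\lceil\mu n\rceil}/\varepsilon_n\to0$ for every $\mu>1$, then $\mathcal E_N(\mathcal F)=(1+o(1))\Psi_{n_*}$, and SharpChebtrunc attains this value within a factor $1+C\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $n_*\to\infty$ and $n_*=O(N^{1/(1+2\alpha)})=o(\Nh)$. With a fixed $q>\max\{4,2/(1-b)\}$, condition \eqref{eq:budget} holds for large $N$.

For (a), the upper bound is Theorem~\ref{thm:main} with $n=n_*$. The lower bound is Theorem~\ref{thm:lower}(b) with $n=n_*-1$ and $R=1/(3M)$. The polynomial found there lies in $\mathcal F$ because $\Psi_n<\varepsilon_n$.

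For (b), apply Theorem~\ref{thm:main} with $n=\lceil(1+\eta)n_*\rceil$. Then $\varepsilon_n=o(\Psi_{n_*})$, so the error is at most $(1+C\eta)\Psi_{n_*}$ for large $N$. For the lower bound, fix $\mu>1$ and take $n=\lfloor(n_*-1)/\mu\rfloor$. Since $\varepsilon_{\lceil\mu n\rceil}\ge\varepsilon_{n_*-1}>\Psi_n$, we have $\varepsilon_n/\Psi_n\to\infty$. So for every fixed $R$, the polynomial of Theorem~\ref{thm:lower}(b) eventually lies in $\mathcal F$. Hence $\liminf\mathcal E_N(\mathcal F)/\Psi_{n_*}\ge\mu^{-1/2}$. Finally let $\mu\to1$ and $\eta\to0$.
\end{proof}

For example, let $\mathcal A_\rho$ consist of the real functions on $[-1,1]$ that extend analytically, with modulus at most one, to the interior of the Bernstein ellipse of parameter $\rho>1$. By Bernstein's approximation and polynomial growth theorems, $\mathcal A_\rho$ has type $(\rho^{-n})$ \cite{DL,ATAP}. Here $n_*\sim\log N/(2\log\rho)$, and so
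\[
\mathcal E_N(\mathcal A_\rho)=(1+o(1))\,\sigma_*\sqrt{\frac{\log N\,\log\log N}{N\log\rho}} .
\]
SharpChebtrunc comes within a factor $1+C\eta$ of this value without knowing $\rho$ or $\sigma$.

\section{Sampling Without Repetition}

Suppose now that a second query at the same point need not give fresh noise. We assume only that the noise is independent at distinct points, and that its law depends measurably on $x$. Replace each query at $x_i$ in Algorithm~\ref{alg:main} by a query at $\cos\Theta$, where $\Theta$ is drawn afresh and uniformly from
\[
\bigl[\theta_i-\pi/(2\Nh),\ \theta_i+\pi/(2\Nh)\bigr]\cap[0,\pi].
\]
Almost surely no point is queried twice. Let $\sigma_*\in(0,\infty)$ be as in \eqref{eq:star}, and put $\omega=\sup\{|f(x)-f(x')|:|x-x'|\le\pi/\Nh\}$.

\begin{theorem}\label{thm:distinct}
Suppose that $(\E|\epsilon_x|^q)^{1/q}\le K\sigma_*$ for all $x$, where $q\ge4$. Suppose also that $\omega\le\sigma_*$, and that \eqref{eq:budget} holds with $K+1$ in place of $K$. Then the modified algorithm satisfies the conclusion of Theorem~\ref{thm:main}, with $\sigma_*+\omega$ in place of $\sbar$ and $E_n(f)+2\omega$ in place of $E_n(f)$.
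\end{theorem}

\begin{proof}
The replies assigned to $x_i$ are independent and identically distributed, and their mean is within $\omega$ of $f(x_i)$. Interpolating these discrepancies piecewise linearly gives a continuous $\tilde f$, with $\nrm{\tilde f-f}\le\omega$, whose values at the $x_i$ are the means.

The variance of a reply is $\tilde\sigma_i^2=\E\,\sigma(\cos\Theta)^2+\Var f(\cos\Theta)$. The $i$th interval has length $\pi w_i$, so
\[
\sigma_*^2\le\sum_iw_i\tilde\sigma_i^2\le\sigma_*^2+\omega^2 .
\]
A centred reply has $L^q$ norm at most $K\sigma_*+\omega\le(K+1)\sigma_*$. The replies are thus samples of $\tilde f$ with $(q,K+1)$-regular noise. Apply Theorem~\ref{thm:main} to $\tilde f$, and use $E_n(\tilde f)\le E_n(f)+\omega$ and $\nrm{f-\hat p}\le\nrm{\tilde f-\hat p}+\omega$.
\end{proof}

If $f$ is Lipschitz, $q>4$, and $\Nh=\lfloor N^b\rfloor$ with $1/2<b<1-2/q$, then $\omega=o(N^{-1/2})$. In that case neither the rate nor the leading constant changes.

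\section{Discussions}

Theorems~\ref{thm:main} and~\ref{thm:lower} identify $\sbar\sqrt{2n\log n/N}$ as the cost of heteroskedastic noise in uniform polynomial approximation. Two rounds of sampling and $O(N)$ operations come arbitrarily close to it, with the noise level and the degree both unknown.

Our results are theoretical, and we report no numerical experiments. The thresholds in Algorithm~\ref{alg:select} are conservative, and $\sqrt{\log n}$ grows slowly, so the lower-order terms will matter at moderate degrees. Calibrating the thresholds by simulation is a natural step for an implementation.

Several questions remain. We do not know the best dependence on $\eta$ in the factor multiplying $E_n(f)$. When $E_n(f)$ decays algebraically, we have found the minimax rate but not its constant. The lower bound keeps $\sigma$ fixed as $n$ grows, so it does not cover bursts of noise that narrow with $n$. Finally, all our results assume independence between points, and the sharp constant for the dependent noise considered in \cite[Section 6]{NZ} is left open.

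\end{document}
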